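# Absolute prevention efficacy without a placebo arm: identification from strain-specific infections under a titer-threshold model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Antibody Mediated Prevention trials compared two antibody doses with placebo and measured the sensitivity of each acquired HIV-1 strain. Later trials may be unable to enroll a placebo group. We show when the infecting strains can take its place. We study blinded trials in which an exposure is blocked if dose times strain sensitivity reaches a latent threshold. Exposure times and thresholds may be arbitrarily dependent, which accommodates unmeasured risk, adherence and background prophylaxis.

Suppose that strains are independent draws from one unknown distribution extending to arbitrarily resistant strains, and that exposures satisfy a regularity condition at the start of follow-up. Then two active doses identify that distribution and the absolute per-exposure efficacy at every follow-up time, with no rare-event approximation. They also bound the placebo cumulative incidence. If strains instead come from $L$ unmeasured pools associated with the thresholds, $2L$ doses in geometric progression identify the initial strain-specific placebo hazard under a determinant condition, and no choice of $2L-1$ doses does.

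For one pool with density of order $s^{\gamma-1}$, $\gamma>1$, protection curves of Hölder smoothness $\beta\ge1$, and unrestricted exposure timing, we determine the minimax errors. They are of order $\nu^{-\beta/(2\beta+\gamma)}+\varepsilon\log(1/\varepsilon)$ for per-exposure efficacy and $\nu^{-\beta/(2\beta+\gamma)}+\varepsilon^{1/(1+\gamma)}$ for cumulative efficacy. Here $\nu$ measures the number of infections, and $\varepsilon$ is a small bound on the excess relative risk of the most resistant infections in the high-dose arm.

**Keywords:** Competing risks; Counterfactual placebo incidence; Minimax estimation; Sieve analysis; Unmeasured confounding.

## 1 Introduction

### 1.1 The Antibody Mediated Prevention trials and their successors

Participants in the Antibody Mediated Prevention (AMP) trials received repeated infusions of placebo or of the antibody VRC01 at 10 or 30 mg/kg (Corey et al., 2021). Protection was concentrated on strains with a low 80% inhibitory concentration ($\mathrm{IC}_{80}$). Gilbert et al. (2022) related this pattern to the *titer*, the antibody concentration divided by the $\mathrm{IC}_{80}$ of the strain.

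Oral pre-exposure prophylaxis (PrEP) was available in all arms. Li, Deng and Zhang (2026) asked what strain-specific incidence would have been without PrEP, or with complete adherence to infusions. They treat sensitive and insensitive infections as competing events in a structural nested model with additive effects. Identification comes from sequential ignorability for PrEP, and from an instrumental variable comparison of each dose with placebo for infusions.

As background prevention improves, the placebo arm itself becomes hard to justify. We ask how much of the comparison with placebo is already contained in the active arms.

### 1.2 Counterfactual placebo incidence and sieve analysis

Existing substitutes for a placebo arm include registration cohorts, recency assays, historical trials and biomarkers (Donnell et al., 2024). Song et al. (2026) allow unmeasured differences between a trial and an external placebo group by using negative controls. Within a single trial, Follmann (2019) models risk as a function of antibody level and extrapolates to level zero. Monotonicity in dose alone gives only bounds at untested doses (Manski, 2023).

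Sieve analysis compares the strains acquired under treatment and under placebo. Gilbert, Self and Ashby (1998) connect this comparison to per-exposure protection, and Gilbert, Lele and Vardi (1999) treat it as biased sampling with a parametric weight. Infections unaffected by the product can serve as controls (Broome, Facklam and Fraser, 1980; Ashby et al., 2025). Stensrud and Smith (2023) study effects conditional on an unobserved exposure. These methods are built around a comparison with an untreated group or period.

### 1.3 A titer-threshold model and its consequences

If protection acts through the titer, tripling the dose has the same effect as tripling the sensitivity of the strain. Comparing two doses on successively more resistant strains therefore compares titers $x$ and $x/3$, then $x/3$ and $x/9$, and so on toward zero. We develop this observation into three results.

1. **Two doses suffice when strains are unconfounded.** Suppose strains are independent draws from a common density that is positive down to zero sensitivity, and follow-up has a regular start. Two active doses then identify absolute per-exposure efficacy at all times (Theorem 3.1) and bound the placebo cumulative incidence (Theorem 5.1). Neither homogeneous effects nor ignorability of adherence or PrEP is assumed.

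2. **Confounding by $L$ strain pools requires exactly $2L$ doses.** Under a determinant condition, this is the least number of active doses that identifies the initial placebo hazard (Theorem 4.1).

3. **The statistical cost of omitting placebo is determined up to constants.** For one pool, under smoothness and tail conditions, we give matching upper and lower bounds for estimating per-exposure and cumulative efficacy (Theorem 6.1).

To our knowledge, nonparametric identification of absolute efficacy from active arms and infecting strains alone is new. Several of the tools have precedents. Iterating a relation induced by a binary instrument appears in Torgovitsky (2015) and D'Haultfœuille and Février (2015). Strain sensitivity acts like the special regressor of Lewbel (2000), except that it is observed only at infection and its distribution must be recovered. Completion of a low-rank kernel from a band is used by Descary and Panaretos (2019). Proofs are in the Supplemental Material.

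## 2 Models

### 2.1 Exposures, thresholds and potential outcomes

Participants are independent and identically distributed and are followed on $(0,\tau]$. An *exposure* is a contact that would infect an uninfected participant in the absence of the antibody. A contact stopped by PrEP is not an exposure.

A participant has $N$ exposures, with $\mathbb EN<\infty$, at times $0<E_1\le\cdots\le E_N\le\tau$. Ties are ordered by index, $E_l=\infty$ for $l>N$, and $N(t)$ counts exposures up to $t$. Exposure $l$ has three attributes:

- a sensitivity $S_l=1/\mathrm{IC}_{80}\in(0,\bar s)$, where $\bar s\le\infty$;
- a threshold $W_l\in(0,\infty]$;
- a possibly empty history $H_l$, such as past infusions and current PrEP use.

**Assumption 2.1 (Titer threshold).** The exposure sequence does not depend on the dose. At dose $a\ge0$, exposure $l$ is blocked if and only if $aS_l\ge W_l$.

The first sentence expresses blinding. To interpret the second, let the concentration at exposure be $ac_l$, where $c_l$ reflects adherence and clearance. If neutralization needs titer $w_l$, then $W_l=w_l/c_l$. We leave the dependence among times, thresholds and histories unrestricted.

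Let $T(a)$, $V(a)$ and $H(a)$ be the time, sensitivity and history of the first unblocked exposure, with $T(a)=\infty$ if there is none. Placebo is $a=0$, so $T(0)=E_1$.

**Assumption 2.2 (Randomization and consistency).** The assigned dose $Z$ is independent of the exposure sequence. We observe $Z$ and $T=T(Z)$, together with $V=V(Z)$ and $H=H(Z)$ when $T\le\tau$.

Blocked exposures, thresholds and antibody concentrations are never observed.

### 2.2 Estimands and strain-specific incidence

Let $Y_l(a)=\prod_{i<l}\mathbf 1\{aS_i\ge W_i\}$ indicate that the participant reaches exposure $l$ uninfected. Define

$$
G_a(t,x)=\mathbb E\sum_lY_l(a)\mathbf 1\{E_l\le t,\ W_l>x\},\qquad m_a(t)=G_a(t,0),\qquad \theta_a(t,x)=\frac{G_a(t,x)}{m_a(t)}.
$$

Thus $m_a(t)$ is the expected number of exposures met while uninfected. The *protection curve* $\theta_a(t,x)$ is the fraction of them that would escape a titer of $x$.

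With $F_a(t)=P\{T(a)\le t\}$, the per-exposure and cumulative efficacies are

$$
\psi_a(t)=1-\frac{F_a(t)}{m_a(t)},\qquad \mathrm{PE}_a(t)=1-\frac{F_a(t)}{F_0(t)}.
$$

The first is the fraction of exposures that the antibody blocks among those met while uninfected. Both are absolute efficacies, and they coincide if nobody has more than one exposure.

**Assumption 2.3 ($L$ strain pools).** Each exposure has an unobserved label $U_l\in\{1,\dots,L\}$. Given $N$ and all $(E_l,W_l,H_l,U_l)$, the $S_l$ are independent with densities $\pi_{U_l}$. Each $\pi_u$ is unknown and positive almost everywhere on $(0,\bar s)$.

For $L=1$ we write $\pi$ for the density and call the assumption *strain ignorability*. For $L>1$, strains may be associated with thresholds, for example through unmeasured sexual networks that differ in both circulating strains and adherence.

**Assumption 2.4 (Regular start).** As $t\downarrow0$, $t^{-1}\mathbb E\{N(t)-1\}^+\to0$ and

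$$
t^{-1}P(E_1\le t,\ U_1=u,\ W_1>x)\to g_u(x)\in(0,\infty)
$$

for all $u$ and $x\ge0$, where $g_u$ is continuous at zero.

For example, with $L=1$ this holds for mixed Poisson exposures whose rate has positive mean and finite variance, with independent, identically distributed thresholds of unbounded support. It does not require a low cumulative incidence.

Let $f_a(t,s)$ be the density of $P\{T(a)\le t,V(a)\in ds\}$. Let $G_{a,u}$ be $G_a$ restricted to exposures with label $u$.

**Proposition 2.1.** *Under Assumptions 2.1 and 2.3,*

$$
f_a(t,s)=\sum_{u=1}^L\pi_u(s)\,G_{a,u}(t,as).\tag{2.1}
$$

*For $a'>a$, the difference $G_{a'}(t,x)-G_a(t,x)$ is nonnegative and nonincreasing in $x$. If Assumption 2.4 also holds, the initial strain-specific hazard is*

$$
\lambda(a,s):=\lim_{t\downarrow0}t^{-1}f_a(t,s)=\sum_{u=1}^L\pi_u(s)\,g_u(as).\tag{2.2}
$$

## 3 Identification under strain ignorability

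We normalize the two doses to $1$ and $\rho>1$. In AMP, $\rho=3$.

**Theorem 3.1 (Two doses).** *Suppose that Assumptions 2.1–2.4 hold with $L=1$, and that doses $1$ and $\rho$ are assigned with positive probability.*

*(i) For almost every $s$,*

$$
\lambda(0,s)=\lambda(1,s)\prod_{j=1}^\infty\frac{\lambda(1,s\rho^{-j})}{\lambda(\rho,s\rho^{-j})},\qquad \pi(s)=\frac{\lambda(0,s)}{\int\lambda(0,v)\,dv}.\tag{3.1}
$$

*(ii) For $a\in\{1,\rho\}$ and every $t\in(0,\tau]$, $G_a(t,\cdot)$ is identified on $[0,a\bar s)$. Hence $m_a(t)$, $\psi_a(t)$ and the strain-specific efficacy $1-\theta_a(t,as)$ are identified. The same holds among exposures whose history lies in any given measurable set of positive at-risk frequency.*

*(iii) Suppose also that $\bar s=\infty$, and that full adherence would multiply $W_l$ by a known function $c(H_l)\in(0,1]$. Consider the exposures met while uninfected in arm $a$ by time $t$. The fraction of them that would be blocked under full adherence to any dose $a'>0$ is identified.*

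For example, take $\rho=3$ and $g(x)\propto1/(1+x)$. The high-to-low hazard ratios at sensitivities $1/3$, $1/9$ and $1/27$ are $2/3$, $5/6$ and $14/15$. Their product is $0.52$, and the infinite product is $0.5$. This is the hazard ratio of the low dose against placebo at sensitivity $1$.

Part (ii) gives efficacy against exposures that occur off PrEP, however PrEP users select themselves. In part (iii), $c(H_l)$ is the ratio of the actual concentration to the concentration under full adherence. This gives a per-protocol efficacy even when adherence depends on a participant's own benefit from the antibody.

**Remark 3.1.** Resistant strains are necessary. If all sensitivities exceed $s_0>0$, exposures with thresholds below $s_0$ are blocked in both arms. Any number of them can be added without changing the data.

The next result needs neither a regular start nor a limit in $s$. It therefore applies when the assay has a limited range.

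**Proposition 3.1.** *Suppose Assumptions 2.1 and 2.3 hold with $L=1$. Let $I_j=[v_j,w_j]$, $j=1,\dots,M$, be sensitivity intervals with $\rho w_{j+1}\le v_j$. If the denominators are positive, then for $x\ge\rho w_1$,*

$$
\theta_1(t,x)\le\prod_{j=1}^M\frac{P\{T(\rho)\le t,\ V(\rho)\in I_j\}}{P\{T(1)\le t,\ V(1)\in I_j\}}.
$$

A product of intention-to-treat risk ratios between active arms thus gives a lower bound on absolute strain-specific efficacy.

## 4 Identification under unmeasured strain confounding

We now allow $L>1$. The pools must differ in both strains and thresholds.

**Assumption 4.1 (Distinct pools).** For almost every $s\in(0,\bar s)$ and almost every $x>0$,

$$
\det[\pi_u(s\rho^{-i})]_{i,u=1}^L\ne0,\qquad \det[g_u(x\rho^{j})]_{u,j=1}^L\ne0.
$$

For $L=1$, this follows from the earlier assumptions.

**Theorem 4.1 (The number of doses that replaces placebo).**

*(i) Under Assumptions 2.1–2.4 and 4.1, the $2L$ doses $1,\rho,\dots,\rho^{2L-1}$ identify the initial placebo hazard $\lambda(0,\cdot)$. If the model is restricted to $N\le1$, they also identify $f_0(t,\cdot)$ at every $t$ for which Assumption 4.1 holds with $G_{1,u}(t,\cdot)$ in place of $g_u$.*

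*(ii) For any $2L-1$ positive doses, there are two laws satisfying Assumptions 2.1–2.4 and 4.1, with $N\le1$, that give the same observed data. They have different initial placebo hazards and different $F_0(t)$ at every $t\in(0,\tau]$.*

The proof of (i) is a recursion that lowers the dose by a factor of $\rho$ at each step. For $L=1$ it reduces to (3.1).

## 5 Counterfactual placebo cumulative incidence function

We return to $L=1$. Theorem 3.1 counts exposures, whereas $F_0(t)$ counts exposed people. The two differ when exposures are repeated.

The data contain information about repetition. A participant protected only by the high dose remains at risk for later exposures, so the high-dose arm acquires more of the most resistant strains. Indeed, (2.1) gives

$$
\lim_{s\downarrow0}\frac{f_\rho(t,s)}{f_1(t,s)}=\frac{m_\rho(t)}{m_1(t)}\ge1.\tag{5.1}
$$

Write $b(w)=P(S\ge w)$ for $S\sim\pi$, and put

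$$
\kappa(w)=\inf_{w<v<\bar s}\left\{\frac{b(v/\rho)}{b(v)}-1\right\}.
$$

**Theorem 5.1.** *Suppose Assumptions 2.1 and 2.3 hold with $L=1$. For every $t$ and every $w\in(0,\bar s)$ with $\kappa(w)>0$,*

$$
G_1(t,w)-\frac{m_\rho(t)-m_1(t)}{\kappa(w)}\le F_0(t)\le m_1(t).\tag{5.2}
$$

*Both bounds are identified under the conditions of Theorem 3.1.*

In general $F_0(t)$ is not point identified, even with a regular start. An example appears at the end of Section A.6.

## 6 Estimation of absolute efficacy

### 6.1 Model class and estimator

Let $n$ participants be assigned to doses $1$ and $\rho$ with equal probabilities. Take $\bar s=1$ and $t=\tau$, and suppress $t$.

Fix $\beta\ge1$, $\gamma>1$ and $K>1$. The Hölder norm of order $\beta$ is the sum of the supremum norms of the derivatives of orders $0,\dots,\lceil\beta\rceil-1$ and the Hölder constant, with exponent $\beta-\lceil\beta\rceil+1$, of the last of these.

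Let $\mathcal P(p,\varepsilon)$ contain the laws satisfying Assumptions 2.1–2.3 with $L=1$ and the following conditions:

- **(C1)** $K^{-1}s^{\gamma-1}\le\pi(s)\le Ks^{\gamma-1}$ on $(0,1)$.
- **(C2)** For $a\in\{1,\rho\}$, the restriction of $\theta_a$ to $[0,a]$ is at least $1/K$ and has Hölder norm at most $K$.
- **(C3)** $m_1\ge p$ and $m_\rho\le(1+\varepsilon)m_1$.

No smoothness of $\pi$ and no condition on timing is imposed. By (5.1), $\varepsilon$ bounds an observable excess risk. One may always take $\varepsilon=\mathbb E(N-1)^+/P(N\ge1)$, which is small when repeated exposures are rare. Put $\nu=np$.

The estimator uses two halves of the sample. Define

$$
h=\max\{\nu^{-1/(2\beta+\gamma)},\ \varepsilon^{1/\beta}\},\qquad d_s=h\,(h/s)^{(\gamma-1)/(2\beta+1)}\quad(h\le s\le1).
$$

Among first-half cases with $V\in[s-d_s,s]$, regress $\mathbf 1\{Z=\rho\}$ on a polynomial in $V$ of degree $\lceil\beta\rceil-1$. Call the fit $\hat P_s$, and set it to zero if the design is ill-conditioned as specified in Lemma A.1.

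Let $\Lambda$ be a function on $\mathbb R$ with bounded, continuous first and second derivatives that equals the logit on $[1/(1+K),\,2K/(1+2K)]$. Put

$$
\hat r(s)=\begin{cases}\Lambda\{\hat P_s(s)\},&s\ge h,\\ \Lambda\{\hat P_h(s)\}-\Lambda\{\hat P_h(0)\},&s<h.\end{cases}
$$

Let $\hat\theta(s)$ be $\exp\sum_{j\ge1}\hat r(s\rho^{-j})$, truncated to $[1/K,1]$.

Summing over the $n_2$ participants in the second half, compute

$$
\hat m=\frac2{n_2}\sum_i\frac{\mathbf 1\{Z_i=1,T_i\le\tau\}}{\hat\theta(V_i)},\qquad \hat F_a=\frac2{n_2}\sum_i\mathbf 1\{Z_i=a,T_i\le\tau\}.
$$

The efficacy estimator is $1-\min(1,\hat F_a/\hat m)$, taken to be zero if $\hat m=0$.

### 6.2 Minimax rates

**Theorem 6.1.** *Fix $\rho>1$, $\beta\ge1$, $\gamma>1$ and a sufficiently large $K$. There are $\nu_0,\varepsilon_0>0$ such that, for $0<p\le1/4$, $\nu\ge\nu_0$, $0\le\varepsilon\le\varepsilon_0$ and $a\in\{1,\rho\}$,*

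$$
\inf_{\hat\psi}\sup_{\mathcal P(p,\varepsilon)}\mathbb E|\hat\psi-\psi_a|\asymp\nu^{-\beta/(2\beta+\gamma)}+\varepsilon\log(1/\varepsilon),
$$

$$
\inf_{\widehat{\mathrm{PE}}}\sup_{\mathcal P(p,\varepsilon)}\mathbb E|\widehat{\mathrm{PE}}-\mathrm{PE}_a|\asymp\nu^{-\beta/(2\beta+\gamma)}+\varepsilon^{1/(1+\gamma)}.
$$

*All constants depend only on $(\rho,\beta,\gamma,K)$, and $\varepsilon\log(1/\varepsilon)=0$ at $\varepsilon=0$. The estimator of Section 6.1 attains both rates.*

The first term is the rate for estimating a regression function at one point where the design density vanishes (Gaïffas, 2005). Thus the infinite product is no harder to estimate than a single such value. The second terms are the errors caused by repeated exposures when nothing is known about their timing.

With a quantitative condition on early follow-up, per-exposure efficacy can be estimated consistently even if repeated exposures are common by time $\tau$.

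**Proposition 6.1.** *Suppose Assumptions 2.1–2.3 hold with $L=1$, together with (C1). Suppose that for every $t\in(0,\tau]$ the curves $\theta_a(t,\cdot)$ satisfy (C2), $m_1(t)\ge t/K$, and $m_\rho(t)\le(1+Kt)m_1(t)$. Then $\psi_1(\tau)$ and $\psi_\rho(\tau)$ can be estimated with error $O_P(n^{-\beta/(3\beta+\gamma)}\log n)$.*

We do not claim that this last rate is optimal.

## 7 Discussion

Under a titer mechanism, variation among strains supplies the low effective doses that a trial does not assign. This allows a comparison of active arms to determine absolute efficacy without external controls or a model for adherence.

The assumptions are substantive. Concentration must be proportional to dose, and the antibody must not alter the measured sensitivity of the acquired strain. Strains must also be independent across a participant's exposures given the pool labels, which can fail with a steady partner. A trial with a placebo arm permits a check, because (2.2) with $L=1$ implies

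$$
\frac{\lambda(\rho,s)}{\lambda(0,s)}=\frac{\lambda(1,\rho s)}{\lambda(0,\rho s)}\qquad(\rho s<\bar s).
$$

We have not analyzed the AMP data or studied small-sample performance. Our placebo condition retains background PrEP, so we do not identify the PrEP-free incidence considered by Li, Deng and Zhang (2026). With several pools and repeated exposures, our identification result concerns the initial hazard only.

## References

Ashby, E., et al. (2025). Debiasing hazard-based, time-varying vaccine effects using vaccine-irrelevant infections. arXiv:2511.15099.

Broome, C. V., Facklam, R. R. and Fraser, D. W. (1980). Pneumococcal disease after pneumococcal vaccination. *New England Journal of Medicine* 303, 549–552.

Corey, L., et al. (2021). Two randomized trials of neutralizing antibodies to prevent HIV-1 acquisition. *New England Journal of Medicine* 384, 1003–1014.

Descary, M.-H. and Panaretos, V. M. (2019). Recovering covariance from functional fragments. *Biometrika* 106, 145–160.

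D'Haultfœuille, X. and Février, P. (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83, 1199–1210.

Donnell, D., et al. (2024). Study design approaches for future active-controlled HIV prevention trials. *Statistical Communications in Infectious Diseases*.

Follmann, D. (2019). Tomorrow's HIV prevention trials of vaccines and antibodies. *Statistical Communications in Infectious Diseases* 11.

Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Mathematical Methods of Statistics* 14, 1–27.

Gilbert, P. B., Lele, S. R. and Vardi, Y. (1999). Maximum likelihood estimation in semiparametric selection bias models with application to AIDS vaccine trials. *Biometrika* 86, 27–43.

Gilbert, P. B., Self, S. G. and Ashby, M. A. (1998). Statistical methods for assessing differential vaccine protection against human immunodeficiency virus types. *Biometrics* 54, 799–814.

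Gilbert, P. B., et al. (2022). Neutralization titer biomarker for antibody-mediated prevention of HIV-1 acquisition. *Nature Medicine* 28, 1924–1932.

Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *Journal of Econometrics* 97, 145–177.

Li, Y., Deng, Y. and Zhang, B. (2026). Cause-specific structural nested cumulative survival time models for competing risks, with application to the Antibody Mediated Prevention trials. arXiv:2611.11008.

Manski, C. F. (2023). Using limited trial evidence to credibly choose treatment dosage when efficacy and adverse effects weakly increase with dose. arXiv:2305.17206.

Song, Y., et al. (2026). Proximal learning for trials with external controls: a case study in HIV prevention. arXiv:2603.04544.

Stensrud, M. J. and Smith, L. (2023). Identification of vaccine effects when exposure status is unknown. *Epidemiology* 34, 216–224.

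Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica* 83, 1185–1197.

---

# Supplemental Material

## A Proofs

Densities are determined only almost everywhere. The identification arguments use countably many times $t\downarrow0$ and countably many rescalings of $s$, so null sets cause no difficulty.

### A.1 Proof of Proposition 2.1

For a measurable set $B$,

$$
\mathbf 1\{T(a)\le t,V(a)\in B\}=\sum_lY_l(a)\mathbf 1\{E_l\le t,\ S_l\in B,\ W_l>aS_l\}.
$$

In the $l$th term, condition on all times, thresholds, histories and labels, and on $S_1,\dots,S_{l-1}$. Then $Y_l(a)$ is fixed and $S_l$ has density $\pi_{U_l}$. Taking expectations gives (2.1). The same argument applies with an extra indicator that $H_l$ lies in a given set.

The monotonicity statement follows from $Y_l(a')\ge Y_l(a)$. Finally,

$$
0\le G_{a,u}(t,x)-P(E_1\le t,U_1=u,W_1>x)\le\mathbb E\{N(t)-1\}^+.
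$$

Dividing by $t$ and using Assumption 2.4 gives (2.2). ∎

### A.2 Proofs of Theorem 3.1 and Proposition 3.1

By randomization, $f_a$ and $\lambda(a,\cdot)$ are identified for $a\in\{1,\rho\}$. By (2.2),

$$
\lambda(1,s)\prod_{j=1}^M\frac{\lambda(1,s\rho^{-j})}{\lambda(\rho,s\rho^{-j})}=\pi(s)g(s)\prod_{j=1}^M\frac{g(s\rho^{-j})}{g(s\rho^{1-j})}=\pi(s)g(s\rho^{-M}).
$$

This tends to $\pi(s)g(0)=\lambda(0,s)$. Since $\pi$ integrates to one, (i) follows.

For (ii), equation (2.1) gives $G_a(t,as)=f_a(t,s)/\pi(s)$ almost everywhere. The function $G_a(t,\cdot)$ is right-continuous by dominated convergence. It is therefore determined on all of $[0,a\bar s)$, including zero. The same applies after restricting the history.

For (iii), define the finite measure

$$
\Gamma_a(B)=\mathbb E\sum_{l\le N}Y_l(a)\mathbf 1\{(E_l,W_l,H_l)\in B\}.
$$

When $\bar s=\infty$, the preceding paragraph determines $\Gamma_a$ on all sets $\{e\le t,\ w>x,\ h\in B'\}$. These sets are closed under intersection, generate the $\sigma$-field and include the whole space. Hence $\Gamma_a$ is identified.

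Integrating over $S_l$ as in Section A.1, the fraction in (iii) equals

$$
\frac1{m_a(t)}\int\mathbf 1\{e\le t\}\,b\{c(h)w/a'\}\,\Gamma_a(de,dw,dh),
$$

where $b(w)=P(S\ge w)$. Every term is identified. ∎

For Proposition 3.1, suppress $t$. By Proposition 2.1, the $j$th numerator is at least $G_1(\rho w_j)\int_{I_j}\pi$, and the $j$th denominator is at most $G_1(v_j)\int_{I_j}\pi$. In particular $G_1(v_j)>0$. Since $G_1(\rho w_{j+1})\ge G_1(v_j)$, the product is at least

$$
\frac{G_1(\rho w_1)}{G_1(v_M)}\ge\frac{G_1(x)}{G_1(0)}=\theta_1(x).\qquad ∎
$$

### A.3 Proof of Theorem 4.1

**Part (i).** For a dose $a>0$, consider the matrix

$$
B_{ij}=\lambda(a\rho^{i+j},s\rho^{-i})=\sum_{u=1}^L\pi_u(s\rho^{-i})\,g_u(as\rho^j),\qquad 0\le i,j\le L.
$$

It has rank at most $L$. Its submatrix $B^*$ with $i,j\ge1$ is the product of the two matrices in Assumption 4.1, so it is invertible for almost every $s$. The Schur complement of $B^*$ must vanish, which gives

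$$
\lambda(a,s)=(B_{01},\dots,B_{0L})\,(B^*)^{-1}(B_{10},\dots,B_{L0})^\top.\tag{A.1}
$$

The right side involves only the doses $a\rho,\dots,a\rho^{2L}$. For $a=\rho^{-1}$ these are the assigned doses. By induction, (A.1) determines $\lambda(\rho^{-M},\cdot)$ for every $M$.

Any other law with at most $L$ pools and the same data has the same invertible $B^*$ at each step. It therefore obeys the same recursion. Letting $M\to\infty$ identifies $\lambda(0,\cdot)$, by continuity of each $g_u$ at zero.

If $N\le1$, then $G_{a,u}(t,\cdot)$ does not depend on $a$ and is right-continuous at zero. The same proof then applies to (2.1).

**Part (ii).** Let the doses be $a_1,\dots,a_{2L-1}$. Let $e_k(s)$ be the $k$th elementary symmetric polynomial in $1+a_1s,\dots,1+a_{2L-1}s$, with $e_0=1$. It is positive and has degree $k$ in $s$. Expanding $\prod_j\{1-(1+a_js)/(1+x)\}$ gives

$$
\sum_{k=0}^{2L-1}(-1)^k\frac{e_k(s)}{(1+x)^{k+1}}=\frac{\prod_{j=1}^{2L-1}(x-a_js)}{(1+x)^{2L}}.\tag{A.2}
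$$

Index the pools of the first law by the $L$ even values of $k$, and those of the second by the $L$ odd values. Put $I_k=\int_0^{\bar s}\exp(-s)e_k(s)\,ds$.

Under either law, a participant has one exposure from pool $k$ with probability $cI_k$, and otherwise has none. The constant $c>0$ is small and common to both laws. Given $k$, the time, sensitivity and threshold are independent. The time is uniform on $(0,\tau]$, the sensitivity has density $\exp(-s)e_k(s)/I_k$, and $P(W>x)=(1+x)^{-k-1}$.

The difference between the two densities $f_a(t,s)$ is $c(t/\tau)\exp(-s)$ times (A.2) at $x=as$. It vanishes at every assigned dose and is strictly negative at $a=0$. Thus the observed laws agree, while the placebo hazards and cumulative incidences differ.

Assumptions 2.1–2.4 hold by construction. For Assumption 4.1, let $k_1,\dots,k_L$ be the indices used by one law.

- Up to positive factors, the first determinant is a polynomial in $s$. Its leading coefficient is a nonzero multiple of $\det[\rho^{-ik_u}]$.
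- The second determinant is rational in $x$. Its leading coefficient as $x\to\infty$ is a nonzero multiple of $\det[\rho^{-j(k_u+1)}]$.

Both are nonzero Vandermonde determinants. Each determinant in Assumption 4.1 therefore has only finitely many zeros. ∎

### A.4 Proof of Theorem 5.1

Put $y_l=\prod_{i<l}b(W_i)$ and $y_l'=\prod_{i<l}b(W_i/\rho)$, so that $y_l'\ge y_l$. Integrating over the strains gives

$$
m_1(t)-F_0(t)=\mathbb E\sum_{l\ge2}\mathbf 1\{E_l\le t\}\,y_l,\qquad m_\rho(t)-m_1(t)=\mathbb E\sum_{l\ge2}\mathbf 1\{E_l\le t\}(y_l'-y_l).
$$

The first identity gives the upper bound. For the lower bound, split the first sum according to $W_{l-1}$.

For terms with $W_{l-1}\le w$, use $y_l\le y_{l-1}$ and $E_{l-1}\le E_l$. Their total expectation is at most $m_1(t)-G_1(t,w)$.

For terms with $W_{l-1}>w$,

$$
y_l'-y_l\ge y_{l-1}\{b(W_{l-1}/\rho)-b(W_{l-1})\}\ge\kappa(w)\,y_l.
$$

This includes the case $W_{l-1}\ge\bar s$, where $y_l=0$. These terms contribute at most $\{m_\rho(t)-m_1(t)\}/\kappa(w)$.

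Adding the two bounds proves (5.2). Theorem 3.1 identifies every quantity in the bounds. ∎

### A.5 Proof of Theorem 6.1: upper bounds

From now on, $c$ and $C$ are positive constants depending only on $(\rho,\beta,\gamma,K)$. We take $\varepsilon_0\le1/2$ and $\nu_0\ge2$.

**Lemma A.1.** *Suppose each of $n'$ independent, identically distributed participants contributes at most one pair $(V,Y)$, with $Y\in\{0,1\}$. Suppose $V$ has subdensity between $c\mu v^{\gamma-1}$ and $C\mu v^{\gamma-1}$ on $(0,1)$, and $q(v)=\mathbb E(Y\mid V=v)$ has Hölder norm at most $C\sigma$, where $0<\sigma\le1$.*

*On $I=[s-d,s]\subset[0,1]$, let $\hat P$ be the least-squares polynomial of degree $\lceil\beta\rceil-1$ in $u=(V-s+d)/d$. Set $\hat P=0$ if $I$ contains no observations, or if the averaged Gram matrix has smallest eigenvalue below a sufficiently small constant $c_0$. Then $\Xi=\sup_I|\hat P-q|+d\operatorname{Lip}_I(\hat P-q)$ satisfies*

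$$
\mathbb E\,\Xi\le C\left\{\sigma d^\beta+\left(\frac{\sigma}{n'\mu s^{\gamma-1}d}\right)^{1/2}\right\}.
$$

*Proof.* Condition on there being $k\ge1$ observations in $I$. Since $us\le s-d+ud\le s$, their rescaled positions are independent with density at least $cu^{\gamma-1}$ on $(0,1)$.

Let $\phi(u)$ be the vector of monomials. For small enough $c_0$, the matrix $\mathbb E\phi\phi^\top$ has smallest eigenvalue at least $2c_0$. By Chebyshev's inequality, its empirical version $\hat\Sigma$ fails the eigenvalue test with probability at most $C/k$.

Let $Q$ be the Taylor polynomial of $q$ at $s-d$. Its coefficients in $u$ are at most $C\sigma$ in absolute value, and

$$
\sup_I|q-Q|+d\operatorname{Lip}_I(q-Q)\le C\sigma d^\beta.
$$

When the test is passed, $\hat P-Q$ has coefficient vector $\hat\Sigma^{-1}k^{-1}\sum_i\phi(u_i)\{Y_i-Q(V_i)\}$. Its norm is at most

$$
c_0^{-1}\Bigl\|k^{-1}\sum_i\phi(u_i)\{Y_i-q(V_i)\}\Bigr\|+C\sigma d^\beta.
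$$

The first term has expectation at most $C(\sigma/k)^{1/2}$, because $\operatorname{Var}(Y\mid V)\le C\sigma$. When $\hat P=0$, we have $\Xi\le C\sigma$. Thus, for every $k\ge0$,

$$
\mathbb E(\Xi\mid k)\le C\bigl[\sigma d^\beta+\{\sigma/(1+k)\}^{1/2}\bigr].
$$

The count $k$ is binomial with mean at least $cn'\mu s^{\gamma-1}d$, and $\mathbb E(1+k)^{-1}\le1/\mathbb Ek$. Jensen's inequality completes the proof. ∎

**Step 1: sampling error in the product.** Define

$$
R(s)=\frac{G_\rho(\rho s)}{G_1(s)}=\frac{m_\rho}{m_1}\frac{\theta_\rho(\rho s)}{\theta_1(s)},\qquad r=\log R,\qquad r^*(s)=r(s)-r(0)\mathbf 1\{s<h\}.
$$

By (C2) and (C3), $R$ takes values in $[1/K,2K]$ and $0\le r(0)\le\varepsilon$.

Among cases, the regression function of $\mathbf 1\{Z=\rho\}$ on $V$ is $q=R/(1+R)$. It has bounded Hölder norm, and $\Lambda(q)=r$. Lemma A.1 applies with $\mu=m_1$ and $\sigma=1$. Since $\nu\ge h^{-2\beta-\gamma}$, we have $\nu s^{\gamma-1}d_s\ge d_s^{-2\beta}$. Hence, for $s\ge h$,

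$$
\mathbb E|\hat r(s)-r^*(s)|\le Cd_s^\beta=Ch^\beta(h/s)^\alpha,\qquad \alpha=\frac{\beta(\gamma-1)}{2\beta+1}>0.
$$

On $[0,h]$, the derivative of $\Lambda(\hat P_h)-\Lambda(q)$ is almost everywhere

$$
\Lambda'(\hat P_h)(\hat P_h'-q')+\{\Lambda'(\hat P_h)-\Lambda'(q)\}q',
$$

which is bounded by $C\,\Xi/h$. Integrating from $0$ gives $\mathbb E|\hat r(s)-r^*(s)|\le Ch^\beta(s/h)$ for $s<h$.

Both bounds decay geometrically as the argument moves away from $h$ by powers of $\rho$. Therefore, uniformly in $s\in(0,1)$,

$$
\sum_{j\ge1}\mathbb E|\hat r(s\rho^{-j})-r^*(s\rho^{-j})|\le Ch^\beta.\tag{A.3}
$$

**Step 2: error from repeated exposures.** Telescoping gives

$$
\sum_{j\ge1}r^*(s\rho^{-j})=\log\theta_1(s)+\sum_{j\ge0}\log\frac{\theta_\rho(s\rho^{-j})}{\theta_1(s\rho^{-j})}+r(0)\,\#\{j\ge1:s\rho^{-j}\ge h\}.
$$

By Proposition 2.1, $\theta_\rho$ is a convex combination of $\theta_1$ and a function with values in $[0,1]$. The weight on the latter is $(m_\rho-m_1)/m_\rho\le\varepsilon$. Both curves also lie in $[1-Kx,1]$ at $x\in[0,1]$. Thus

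$$
|\theta_\rho(x)-\theta_1(x)|\le\min(\varepsilon,Kx).
$$

The sum of logarithms is consequently at most $C\varepsilon\log(1/\varepsilon)$ in absolute value. The last term has the same bound, because $h\ge\varepsilon^{1/\beta}$. Combining these bounds with (A.3) gives

$$
\sup_s\mathbb E|\hat\theta(s)-\theta_1(s)|\le C\delta,\qquad \delta:=\nu^{-\beta/(2\beta+\gamma)}+\varepsilon\log(1/\varepsilon).
$$

**Step 3: efficacy.** Given the first half of the sample, $\hat m$ has mean $m_1\int\pi\theta_1/\hat\theta$ and variance at most $Cm_1/n$. Also, $\hat F_a$ is unbiased with variance at most $Cm_1/n$, since $F_a\le F_0\le m_1$. As $nm_1\ge\nu$,

$$
\mathbb E|\hat m-m_1|+\mathbb E|\hat F_a-F_a|\le Cm_1\delta.\tag{A.4}
$$

Put $\hat x=\min(1,\hat F_a/\hat m)$, with $\hat x=1$ if $\hat m=0$. Then $\hat x\hat m=\min(\hat F_a,\hat m)$, so

$$
|\hat xm_1-F_a|\le2|\hat m-m_1|+|\hat F_a-F_a|.
$$

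Hence $1-\hat x$ estimates $1-F_a/m_1$ with mean absolute error at most $C\delta$. This target is within $\varepsilon$ of $\psi_a$, which proves the first upper bound.

The same target is within $1-F_0/m_1$ of $\mathrm{PE}_a$. By (C1), $\kappa(w)\ge cw^\gamma$, so Theorem 5.1 gives

$$
1-F_0/m_1\le Kw+C\varepsilon w^{-\gamma}.
$$

Take $w=\varepsilon^{1/(1+\gamma)}$, or let $w\downarrow0$ if $\varepsilon=0$. Since $\varepsilon\log(1/\varepsilon)\le C\varepsilon^{1/(1+\gamma)}$, the second upper bound follows. ∎

### A.6 Proof of Theorem 6.1: lower bounds

We use Le Cam's two-point inequality. If two laws have targets at distance $D$ and sample distributions at total variation distance $v$, every estimator has mean absolute error at least $D(1-v)/2$ under one of them. It suffices to prove a lower bound for each term separately.

In the constructions below, all exposures occur at time $\tau$ and histories are empty. The data distribution is therefore determined by $f_1$ and $f_\rho$.

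Put $\pi^\circ(s)=\gamma s^{\gamma-1}$ and $G^\circ(x)=2pe^{-x}$. Call $k:[0,\rho]\to[1,2]$ *admissible* if it is smooth, $k(0)=1$ and $0\le(\log k)'\le1/2$. For such $k$, define

$$
z=\int_0^1\frac{\pi^\circ}{k}\in[1/2,1],\qquad \pi^k=\frac{\pi^\circ}{zk},\qquad G^k=zkG^\circ.
$$

Then $\pi^kG^k=\pi^\circ G^\circ$ on $(0,1)$, and $p\le G^k(0)\le1/2$. For large $K$, $\pi^k$ satisfies (C1).

**Lemma A.2.** *Let $k$ be admissible. Let $\Delta$ be continuous, nonnegative and nonincreasing on $[0,\rho]$, with $\Delta(0)\le\varepsilon G^k(0)$. If $\varepsilon_0$ is small, there is a law with strain density $\pi^k$ such that $G_1=G^k$ and $G_\rho=G^k+\Delta$ on $[0,\rho]$, and $F_0=m_1=2pz$.*

*Proof.* We have $-(G^k)'\ge G^k/2\ge cp$. Choose the first exposure so that $P(N\ge1,W_1>x)=G^k(x)$ on $[0,\rho]$, placing the remaining threshold mass at infinity. If $\Delta=0$, stop.

Otherwise, give each participant with $W_1\in[1,\rho)$ a second exposure with probability $\zeta$. Its threshold is independent, with survival function $\Delta/\Delta(0)$ on $[0,\rho]$.

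These first exposures are never blocked at dose $1$, so $G_1=G^k$. At dose $\rho$, the second exposures add $\zeta J\Delta/\Delta(0)$, where

$$
J=-\int_1^\rho b(w/\rho)\,(G^k)'(w)\,dw\ge cp.
$$

Take $\zeta=\Delta(0)/J$, which is at most $C\varepsilon\le1$. ∎

Fix a smooth nondecreasing function $\chi$ that is $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Put $\ell(u)=\int_0^u\chi(v)v^{-1}\,dv$.

All derivatives of $\chi$ and $\ell$ of positive order are bounded. Suppose $k(x)$ is $\exp\{\eta\chi(x/h)\}$ or $\exp\{\eta\ell(x/h)\}$, with $\eta\le h^\beta\le1$ and $k\le2$. Rescaling these derivative bounds shows that the Hölder norm of $k$ is bounded by a constant depending only on $\beta$ and $\rho$. Hence $e^{-x}k(x)$ and $e^{-x}k(x/\rho)$ satisfy (C2) for large $K$.

**Step 1: the sampling term.** Let $h=\nu^{-1/(2\beta+\gamma)}$ and $\eta=c_1h^\beta$. Compare the laws of Lemma A.2 with $\Delta=0$ for $k\equiv1$ and for $k(x)=\exp\{\eta\chi(x/h)\}$. For small $c_1$, the latter function is admissible and both laws lie in $\mathcal P(p,\varepsilon)$.

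Their densities $f_1$ agree. The ratio of their densities $f_\rho$ is $k(\rho s)/k(s)$, which lies in $[1,1+C\eta]$ and equals one for $s\ge2h$. The probability of no infection is at least $1/2$. Thus the chi-squared divergence for one participant is at most $Cph^\gamma\eta^2$.

The Kullback–Leibler divergence for the sample is therefore at most $Cc_1^2$. By Pinsker's inequality, the total variation distance is at most $1/2$ for small $c_1$.

For $h\le1/4$, we have $1-z\ge(1-e^{-\eta})\int_{1/2}^1\pi^\circ\ge c\eta$. The perturbation does not decrease $F_a$, and it multiplies $m_a=F_0$ by $z$. Since $F_a/m_a\ge e^{-\rho}$ under the first law, both $\psi_a$ and $\mathrm{PE}_a$ change by at least $c\eta$. This gives the term $\nu^{-\beta/(2\beta+\gamma)}$.

**Step 2: the term $\varepsilon\log(1/\varepsilon)$.** Let $\varepsilon>0$, and let $P^\circ$ be the law of Lemma A.2 with $k\equiv1$ and $\Delta=\varepsilon G^\circ$.

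Take $h=\varepsilon^{1/\beta}$, $\eta=c_1\varepsilon$ and $k(x)=\exp\{\eta\ell(x/h)\}$. Since $(\log k)'\le\eta/h$ and $\log k\le\eta\log(\rho/h)$, this function is admissible for small $c_1$ and $\varepsilon_0$. Define

$$
\Delta(x)=G^k(x)\left\{(1+\varepsilon)\frac{k(x/\rho)}{k(x)}-1\right\}.
$$

The function $\ell(u)-\ell(u/\rho)=\int_{1/\rho}^1\chi(uv)v^{-1}\,dv$ is nondecreasing, with values in $[0,\log\rho]$. So $k(x/\rho)/k(x)$ is nonincreasing and at least $\rho^{-\eta}$. For small $c_1$, we have $(1+\varepsilon)\rho^{-\eta}\ge1$. Hence $\Delta$ is nonnegative and nonincreasing, and $\Delta(0)=\varepsilon G^k(0)$.

Lemma A.2 now gives a law in $\mathcal P(p,\varepsilon)$ with $G_\rho(x)=z(1+\varepsilon)k(x/\rho)G^\circ(x)$. Its observed densities are

$$
f_1(s)=\pi^\circ(s)G^\circ(s),\qquad f_\rho(s)=(1+\varepsilon)\pi^\circ(s)G^\circ(\rho s),
$$

which are exactly those of $P^\circ$.

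Both $m_1$ and $m_\rho$, however, are multiplied by $z$. For $s\ge1/2$ we have $\ell(s/h)\ge\log\{1/(4h)\}$, so $1-z\ge c\varepsilon\log(1/\varepsilon)$ when $\varepsilon_0$ is small. The two values of $\psi_a$ therefore differ by at least $c\varepsilon\log(1/\varepsilon)$.

**Step 3: the term $\varepsilon^{1/(1+\gamma)}$.** Keep the density $\pi^\circ$, so that $b(v)=1-v^\gamma$ on $[0,1]$. Let $w=\varepsilon^{1/(1+\gamma)}$, and put

$$
J_a=\int_0^wb(v/a)e^{-v}\,dv\quad(a=1,\rho),\qquad J=\int_1^\rho b(v/\rho)e^{-v}\,dv.
$$

Then $cw\le J_1\le1$ and $0\le J_\rho-J_1\le w^{1+\gamma}=\varepsilon$.

Give a participant a first exposure with probability $2p/(1+J_1)$. Give a second exposure with certainty if $W_1\le w$, with probability $\zeta$ if $W_1\in[1,\rho)$, and never otherwise. Each new threshold is an independent standard exponential variable. Then

$$
G_1=G^\circ,\qquad G_\rho=\frac{1+J_\rho+\zeta J}{1+J_1}\,G^\circ.
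$$

Choose $\zeta=\{\varepsilon(1+J_1)-(J_\rho-J_1)\}/J$, which lies in $[0,1]$ for small $\varepsilon_0$. Then $G_\rho=(1+\varepsilon)G^\circ$. This law lies in $\mathcal P(p,\varepsilon)$ and gives the same data as $P^\circ$.

Its placebo incidence is $2p/(1+J_1)$ rather than $2p$. The two values of $\mathrm{PE}_a$ differ by $F_aJ_1/(2p)\ge cw$. This completes the proof of Theorem 6.1. ∎

The two laws in Step 3 have the same strain density. Mix each with a common subpopulation that has one uniformly timed exposure and an exponential threshold. Both mixtures satisfy Assumption 2.4 and give the same data, but their values of $F_0(\tau)$ differ. This is the example cited in Section 5.

### A.7 Proof of Proposition 6.1

Let $t=n^{-\beta/(3\beta+\gamma)}$, so that $(nt)^{-\beta/(2\beta+\gamma)}=t$. Apply the estimator of Section 6.1 to follow-up truncated at $t$, with $p=t/K$ and $\varepsilon=Kt$. By (A.4), for either dose,

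$$
\hat m/m_a(t)=1+O_P(t\log n).
$$

Now use all cases in arm $a$ up to $\tau$. The regression function of $\mathbf 1\{T\le t\}$ on $V$ is

$$
q(s)=\sigma\,\frac{\theta_a(t,as)}{\theta_a(\tau,as)},\qquad \sigma=\frac{m_a(t)}{m_a(\tau)}.
$$

Its Hölder norm is at most $C\sigma$, and $q(0)=\sigma$.

Apply Lemma A.1 on $[0,d]$, with $d=t^{1/\beta}$ and $\mu=m_a(\tau)$. The fitted value $\hat\sigma$ at zero satisfies

$$
\mathbb E|\hat\sigma/\sigma-1|\le C\bigl[d^\beta+\{n\,m_a(t)\,d^\gamma\}^{-1/2}\bigr]\le Ct,
$$

because $nt^{1+\gamma/\beta}=t^{-2}$.

Thus $\hat m/\hat\sigma$ estimates $m_a(\tau)$ with relative error $O_P(t\log n)$. The empirical incidence $\hat F_a(\tau)$ has error $O_P(n^{-1/2})$. Therefore $1-\hat F_a(\tau)\hat\sigma/\hat m$ estimates $\psi_a(\tau)$ at the stated rate. ∎
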